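\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\res}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\algbox}[1]{\begin{center}\framebox{\parbox{0.93\textwidth}{#1}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Inexact augmented Lagrangian methods and the price of\\
non-unique multipliers in constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
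We study the number of projections onto a simple set of diameter $D_U$ needed to solve a smooth convex problem with linear constraints $Gu+g=0$. The leading term in the usual estimate for inexact augmented Lagrangian methods is $\norm{G}D_U\Lambda/\epsilon$, where $\Lambda$ bounds an optimal multiplier. Suppose that the $\sqrt{k}\epsilon$-optimal multipliers lie within distance $R$ of an unknown $k$-dimensional subspace through an optimal multiplier. We show that $\Lambda$ can then be replaced by $\sqrt{k}R$, up to logarithmic factors and an additive term $k+k^{3/4}D_U\sqrt{L_f/\epsilon}$, where $L_f$ is the smoothness constant of the objective. For linear objectives we prove a matching lower bound, valid in high dimension for all randomized methods that access the set through projections. In particular, if the dual function has local quadratic growth and the multiplier set has dimension $k-1$, then for small $\epsilon$ the worst-case complexity is $k^{3/4}\epsilon^{-1/2}$, up to logarithmic factors and with the other problem constants fixed. No strong convexity is assumed. Our estimates count oracle calls and exclude the arithmetic of the outer loop, which computes centroids.
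\end{abstract}

\section{Introduction}
Augmented Lagrangian (AL) methods are a standard tool for linearly constrained convex problems, and their efficiency has been described in two different ways. The classical theory counts multiplier updates. When the dual function grows quadratically away from its solution set, these updates converge linearly with a bounded penalty, whether the multiplier is unique \cite{Roc:76} or not \cite{Luq:84,CuiSun:19}. The more recent theory counts all inner iterations \cite{LanMon:16,PatNec:17,Xu:21}. In particular, Patrascu, Necoara and Tran-Dinh \cite{PatNec:17} obtain a total of
\begin{equation}\label{old}
\bigO\left(D_U\sqrt{L_f/\epsilon}+\norm{G}D_U\norm{x^*}/\epsilon\right)
\end{equation}
projections onto the simple set, where $x^*$ is an optimal multiplier. Their best penalty is so large that one outer iteration suffices, and they conclude that outer estimates say little about the total cost.

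This leaves a basic question: does the dual regularity behind the fast outer convergence reduce the total cost of finding a \emph{primal} solution? The order $1/\epsilon$ cannot be improved for general problems \cite{OuyXu:21}. Under quadratic dual growth and an essentially unique multiplier, the order $\epsilon^{-4/5}$ is attained in \cite{WeiYu:18}, up to a logarithm. In this paper we show that the answer depends on a quantity that appears in neither theory, namely the dimension of the multiplier set.

\vspace{1ex}
\noindent\textbf{Our contributions.}
Let $\cost(\delta,R)=1+D_U\sqrt{L_f/\delta}+\norm{G}D_UR/\delta$. This is the estimate \eqref{old} at accuracy $\delta$, with $R$ in place of $\norm{x^*}$.
\begin{itemize}
\item[$(a)$] If the $\sqrt{k}\epsilon$-optimal multipliers lie within distance $R$ of an unknown $k$-dimensional subspace through $x^*$, then $\tilde\bigO(k\,\cost(\sqrt{k}\epsilon,R))$ projections suffice (Theorem~\ref{th_total}). Every inner solve is a run of the fast gradient method on the ordinary augmented Lagrangian. An adaptive variant attains this estimate for the best $k$, without knowing $k$, $R$ or $\norm{x^*}$, and has a computable stopping criterion (Theorem~\ref{th_adaptive}).

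\item[$(b)$] For linear objectives, the smaller of this estimate and the classical one is optimal up to logarithmic factors (Theorem~\ref{th_lower}). The lower bound holds in high dimension for randomized methods that know $f$, $G$ and $g$ and access the simple set only through projections.

\item[$(c)$] Under a local dual error bound with exponent $\beta\in(0,1]$ and a multiplier set of dimension at most $k-1$, the worst-case complexity for linear objectives and small $\epsilon$ is $k^{(1+\beta)/2}\epsilon^{\beta-1}$, up to logarithmic factors (Corollary~\ref{cor_eb}). Quadratic growth gives $k^{3/4}\epsilon^{-1/2}$, also for smooth objectives. If $k$ is unrestricted, order $1/\epsilon$ remains necessary even for $\beta=1$.
\end{itemize}

\noindent\textbf{Paper organization.}
Section 2 states the problem and the properties of the inner solver. Section 3 presents the method and Section 4 its adaptive variant. Section 5 contains the lower bound and the consequences for error bounds. Related complexity results are discussed in Section 6.

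\vspace{1ex}
\noindent\textbf{Notations.}
Vector norms are Euclidean and $\norm{G}$ is the spectral norm. The symbol $\bigO$ hides absolute constants, while $\tilde\bigO$ also hides powers of logarithms of the parameters. Neither hides any dependence on the dimensions $n$ and $m$. We write $\mathcal{N}(a,\Sigma)$ for a Gaussian measure, and the dimension of a convex set is that of its affine hull.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation and preliminaries}
Given $0\ne G\in\rset^{m\times n}$ and $g\in\rset^m$, our problem is
\begin{equation}\label{problem}
f^*=\min_{u\in U}\{f(u):\ \res(u)=0\},\qquad \res(u)=Gu+g .
\end{equation}
We keep the hypotheses of \cite{PatNec:17} throughout.

\begin{assumption}\label{ass}
$(i)$ The set $U\subset\rset^n$ is convex and compact, its diameter is at most $D_U>0$, a point $u^0\in U$ is given, and \eqref{problem} has a solution $u^*$.
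$(ii)$ The set $X^*$ of optimal Lagrange multipliers is nonempty.
$(iii)$ The function $f:\rset^n\to\rset$ is convex and its gradient is Lipschitz continuous with constant $L_f>0$.
\end{assumption}

The methods below use the numbers $L_f$, $\norm{G}$ and $D_U$. For a linear objective, $L_f$ may be any positive number. We fix $x^*\in X^*$ and, for $\rho\ge0$, define
\[
\Lag_\rho(u,x)=f(u)+\ip{x}{\res(u)}+\frac{\rho}{2}\norm{\res(u)}^2,\qquad
d_\rho(x)=\min_{u\in U}\Lag_\rho(u,x).
\]
We write $\Lag=\Lag_0$ and $d=d_0$. The dual residual $\psi(x)=f^*-d(x)$ is convex and nonnegative, and it vanishes exactly on $X^*$. For $\rho>0$ we have the classical identity \cite{Roc:76}
\begin{equation}\label{moreau}
d_\rho(x)=\max_{p\in\rset^m}\Big\{d(p)-\frac{1}{2\rho}\norm{p-x}^2\Big\}.
\end{equation}

\begin{definition}
Let $\epsilon,\Lambda>0$. A point $u\in U$ is \emph{$(\epsilon,\Lambda)$-optimal} if $f(u)-f^*\le\epsilon$ and $\norm{\res(u)}\le\epsilon/\Lambda$. For $\Lambda=1$ it is called \emph{$\epsilon$-optimal}, which is the notion used in \cite{PatNec:17}.
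\end{definition}

Put $\Phi(u)=f(u)+2\Lambda\norm{\res(u)}$. Since $\Lag(u,x^*)\ge f^*$ on $U$,
\begin{equation}\label{exact}
\norm{x^*}\le\Lambda\quad\Longrightarrow\quad \Phi(u)\ge f^*+\Lambda\norm{\res(u)}\quad\forall u\in U.
\end{equation}
The quantity that will replace $\norm{x^*}$ in \eqref{old} is a Kolmogorov width of the set of nearly optimal multipliers.

\begin{definition}
For an integer $k\ge1$ and $\delta,\Lambda>0$, let
\[
\omega_k(\delta,\Lambda)=\min_{V}\ \max\big\{\dist(x,V):\ \psi(x)\le\delta,\ \norm{x-x^*}\le\Lambda\big\},
\]
where $V$ ranges over the linear subspaces of $\rset^m$ with $x^*\in V$ and $\dim V\le k$.
\end{definition}

We always have $\omega_k(\delta,\Lambda)\le\Lambda$. Convexity extends a bound on the width to all multipliers.

\begin{lemma}\label{lem_scale}
If $\omega_k(\delta,\Lambda)\le R$ and $V$ attains the minimum above, then
\[
\dist(x,V)\le R\max\{1,\ \psi(x)/\delta,\ \norm{x-x^*}/\Lambda\}\qquad\forall x\in\rset^m .
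\]
\end{lemma}

\begin{proof}
Denote the maximum by $\lambda$ and let $x'=x^*+(x-x^*)/\lambda$. Then $\psi(x')\le\psi(x)/\lambda\le\delta$ and $\norm{x'-x^*}\le\Lambda$. Since $x^*\in V$, we get $\dist(x,V)=\lambda\dist(x',V)\le\lambda R$.
\end{proof}

Our inner solver is a standard form of Nesterov's fast gradient method \cite{Tse:08}. We need its guarantee against every point of $U$, not only against a minimizer, so we recall the proof.

\begin{lemma}\label{lem_fgm}
Let $x\in\rset^m$, $\rho\ge0$, $z\in\rset^n$ and $\alpha>0$. There is a procedure $\mathrm{FGM}(x,\rho,z,\alpha)$ that performs $\lceil2\sqrt{\alpha(L_f+\rho\norm{G}^2)}\rceil$ projections onto $U$ and returns $u\in U$ and $q\in\rset^n$ with
\begin{equation}\label{fgm}
\Lag_\rho(u,x)+\frac{\alpha}{2}\norm{q}^2\le\Lag_\rho(v,x)+\ip{q}{v-z}\qquad\forall v\in U.
\end{equation}
If $z\in U$, then $\Lag_\rho(u,x)\le d_\rho(x)+D_U^2/(2\alpha)$.
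\end{lemma}

\begin{proof}
Let $\phi=\Lag_\rho(\cdot,x)$ and $L=L_f+\rho\norm{G}^2$, and let $N$ be the stated number of steps. Put $a_i=i/(2L)$ and $A_i=i(i+1)/(4L)$, so that $A_i=A_{i-1}+a_i$, $La_i^2\le A_i$ and $A_N\ge\alpha$. From $u_0=z_0=z$ compute
\[
y_i=\frac{A_{i-1}u_{i-1}+a_iz_{i-1}}{A_i},\quad
z_i=\mathrm{proj}_U\big(z_{i-1}-a_i\nabla\phi(y_i)\big),\quad
u_i=\frac{A_{i-1}u_{i-1}+a_iz_i}{A_i}.
\]
Since $A_0=0$, we have $u_i\in U$ for $i\ge1$. Let $\phi_i$ be the linearization of $\phi$ at $y_i$. Smoothness, convexity and the optimality condition of the projection give, for $v\in U$,
\begin{align*}
A_i\phi(u_i)&\le A_{i-1}\phi(u_{i-1})+a_i\phi_i(z_i)+\tfrac12\norm{z_i-z_{i-1}}^2\\
&\le A_{i-1}\phi(u_{i-1})+a_i\phi(v)+\tfrac12\norm{z_{i-1}-v}^2-\tfrac12\norm{z_i-v}^2 .
\end{align*}
Summation yields $A_N(\phi(u_N)-\phi(v))\le\ip{z_N-z}{v-z}-\frac12\norm{z_N-z}^2$. Hence \eqref{fgm} holds for $u=u_N$ and $q=(z_N-z)/A_N$. The last claim follows from $D_U\norm{q}-\frac\alpha2\norm{q}^2\le D_U^2/(2\alpha)$.
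\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inexact subspace augmented Lagrangian method}
In this section we fix an integer $k\ge1$ and numbers $0<R\le\Lambda$ and $\epsilon>0$, and we set
\[
\delta=\sqrt{k}\,\epsilon,\qquad r=D_U/\sqrt{k}.
\]
The method maintains a subspace $W\subseteq\rset^m$ of multiplier directions that it has learned so far. We denote by $P$ and $P^\perp$ the orthogonal projectors onto $W$ and $W^\perp$. The part of the residual $\res(u)$ in $W^\perp$ is removed by averaging inexact AL minimizers, and a failure of this averaging reveals a new direction. The part in $W$ is handled by cutting planes, which select the multiplier and the warm start of the inner solver together. Each inner solve then has to move the primal point only by about $r$, rather than $D_U$, and this saves the factor $\sqrt{k}$.

The first procedure performs the averaging. Its inputs are a warm start $z$, a multiplier $x\in W$ with $\norm{x}\le3\Lambda$, and a trial value $\ell$ for $f^*$.

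\algbox{
\textbf{Cut$(z,x,W,\ell)$ Procedure}

\textbf{Initialization:} Set $(u,q)=\mathrm{FGM}(x,\,(42R)^2/\epsilon,\,z,\,4r^2/\epsilon)$ and $s=20R$.

\textbf{Iterations:} While $s<2\Lambda$ and $c:=P^\perp\res(u)\ne0$:
\begin{enumerate}
\item Set $\hat x=x+s\,c/\norm{c}$ and $t=s/10$.
\item Let $\tilde u$ be the first output of $\mathrm{FGM}(\hat x,\,tR/\delta,\,u^0,\,D_U^2R/(t\delta))$.
\item If $\Lag(\tilde u,\hat x)+t\norm{\res(\tilde u)}>\ell$, stop and \textbf{return the direction} $\hat x$.
\item Set $\tilde c=P^\perp\res(\tilde u)$ and $\tau=\norm{c}/(\norm{c}+20\norm{\tilde c})$.
\item Update $u\leftarrow(1-\tau)u+\tau\tilde u$, \ $q\leftarrow(1-\tau)q$, \ $s\leftarrow(1+\frac1{1600})s$.
\end{enumerate}
\textbf{Return the pair} $(u,q)$.
}

Steps 1, 2 and 5 are modeled on the IFAL iteration of \cite{PatNec:17}. As in that method, they preserve an inequality of excessive gap type \cite{Nes:05}. Here the weight $s$ of the infeasibility grows geometrically, while the cost of an inner solve does not grow.

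\begin{lemma}\label{lem_cut}
The Cut Procedure performs $\bigO(\cost(\delta,R)\log(2\Lambda/R))$ projections. Suppose that $\ell\ge f^*$ and that it returns a pair $(u,q)$, and put $b=P\res(u)$. Then, for all $y$ with $\norm{y}\le2\Lambda$,
\begin{equation}\label{cut}
\Lag(u,y)-\ell-\frac\epsilon4\le\ip{q}{u^*-z}+\ip{b}{y-x}-r\norm{q}-R\norm{b}.
\end{equation}
\end{lemma}

\begin{proof}
In the first call of FGM we have $\alpha\le4D_U^2/\delta$ and $\sqrt{\alpha\rho}=84D_UR/\delta$. In the other calls $t\ge2R$, so $\alpha\le D_U^2/\delta$ and $\sqrt{\alpha\rho}=D_UR/\delta$. Thus each call costs $\bigO(\cost(\delta,R))$ projections, and there are $\bigO(\log(2\Lambda/R))$ calls.

Now let $\ell\ge f^*$ and consider the convex function
\[
h(u,q)=\Lag(u,x)+R\norm{P\res(u)}+r\norm{q}-\ip{q}{u^*-z}-\ell-\epsilon/4 .
\]
We claim that the procedure maintains
\begin{equation}\label{eg}
h(u,q)\le-s\norm{P^\perp\res(u)}.
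\end{equation}
For the parameters of the first call, Young's inequality gives
\[
21R\norm{\res(u)}\le\frac\rho2\norm{\res(u)}^2+\frac\epsilon8,\qquad
r\norm{q}\le\frac\alpha2\norm{q}^2+\frac\epsilon8 .
\]
Together with \eqref{fgm} at $v=u^*$, where $\Lag_\rho(u^*,x)=f^*\le\ell$, this proves \eqref{eg} for $s=20R$.

Assume \eqref{eg} and suppose that the procedure does not stop in step 3. Let $\nu=c/\norm{c}$. Since $R\le t/2=s/20$, we have $t\norm{\res(\tilde u)}\ge R\norm{P\res(\tilde u)}+\frac{s}{20}\norm{\tilde c}$. Also $\Lag(\tilde u,\hat x)=\Lag(\tilde u,x)+s\ip{\nu}{\tilde c}$. Therefore
\[
h(\tilde u,0)\le-s\ip{\nu}{\tilde c}-\frac{s}{20}\norm{\tilde c}.
\]
Put $\theta=(1-\tau)\norm{c}$ and $\xi=\tau\tilde c$. The choice of $\tau$ gives $\norm{\xi}=\theta/20$. The updated pair $(u^+,q^+)$ has $c^+:=P^\perp\res(u^+)=\theta\nu+\xi$ and, by convexity,
\[
h(u^+,q^+)\le-s\big(\theta+\ip{\nu}{\xi}+\theta/400\big).
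\]
If $\theta=0$, then $c^+=0$ and \eqref{eg} persists. If $\theta>0$, then
\[
\norm{c^+}\le\frac{\theta^2+\norm{c^+}^2}{2\theta}=\theta+\ip{\nu}{\xi}+\frac{\theta}{800}
\qquad\text{and}\qquad\norm{c^+}\le2\theta .
\]
Hence $h(u^+,q^+)\le-s(\norm{c^+}+\theta/800)\le-(1+\frac1{1600})s\norm{c^+}$, and the claim follows.

When a pair is returned, $s\ge2\Lambda$ or $c=0$, so $\ip{c}{y}\le s\norm{c}$. Since $x\in W$, we have $\Lag(u,y)=\Lag(u,x)+\ip{b}{y-x}+\ip{c}{y}$. Thus \eqref{eg} implies \eqref{cut}.
\end{proof}

We next describe the outer loop. Let $J=4k\log_2(2\Lambda/R)$, and let $T$ be the least positive integer with
\begin{equation}\label{T}
T\ge5(k+5)\ln(2T)+5J\ln(\Lambda/R).
\end{equation}
Then $T=\bigO(k\log^2(2k\Lambda/R))$. With $\sigma^2=1/(2\ln(2T))$, define on $\rset^n\times\rset^m$ the measure
\[
\pi=\mathcal{N}(u^0,\sigma^2r^2I_n)\otimes\mathcal{N}(0,\sigma^2\Lambda^2I_m).
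\]

\algbox{
\textbf{Level$(\ell)$ Procedure}

\textbf{Initialization:} Set $W=\{0\}$, $K=\rset^n\times\rset^m$ and $S=\{u^0\}$.

\textbf{Iterations:} Repeat until step 5 has been executed $T$ times:
\begin{enumerate}
\item Let $(z,x)$ be the centroid of the restriction of $\pi$ to $K$.
\item If $\norm{x}>3\Lambda$, set $(q,b)=(0,-x)$ and go to step 5.
\item Call Cut$(z,x,W,\ell)$. If it returns a direction $\hat x$, set $W\leftarrow W+\rset\hat x$; then \textbf{abort} if $\dim W>J$, and go to step 1 if not.
\item If it returns a pair $(u,q)$, add $u$ to $S$ and set $b=P\res(u)$. If $(q,b)=0$, leave the loop.
\item Update $K\leftarrow K\cap\{(v,y):\ip{q}{v-z}+\ip{b}{y-x}\ge0\}$.
\end{enumerate}
\textbf{Return} $\sum_{u\in S}\lambda_uu$, where the convex weights $\lambda_u$ minimize $\sum_u\lambda_uf(u)+2\Lambda\norm{\sum_u\lambda_u\res(u)}$.
}

By induction, every vector $b$ used in step 5 belongs to the current $W$. Hence $K$ and $\pi$ are invariant under the reflection $(v,y)\mapsto(v,Py-P^\perp y)$, and the centroid satisfies $x\in W$, as Cut requires.

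The next lemma is the only place where the width is used. Its determinant argument comes from the analysis of greedy reduced bases \cite{DeVPet:13}.

\begin{lemma}\label{lem_abort}
If $\norm{x^*}\le\Lambda$, $\omega_k(\delta,\Lambda)\le R$ and $\ell\ge f^*-\delta$, then Level$(\ell)$ does not abort.
\end{lemma}

\begin{proof}
Let $V$ be as in Lemma~\ref{lem_scale}. Suppose that Cut returns $\hat x$, with current values $s$, $t=s/10$ and $\rho=tR/\delta$. Step 3, Young's inequality and Lemma~\ref{lem_fgm} give
\[
f^*-\delta\le\ell<\Lag_\rho(\tilde u,\hat x)+\frac{t^2}{2\rho}\le d_\rho(\hat x)+\frac{t\delta}{R}.
\]
Since $t\ge2R$, the maximizer $p$ in \eqref{moreau} at $\hat x$ satisfies
\[
\psi(p)+\frac{1}{2\rho}\norm{p-\hat x}^2\le\frac{2t\delta}{R}.
\]
Thus $\psi(p)/\delta\le2t/R$ and $\norm{p-\hat x}\le2t$. Moreover $\norm{\hat x}^2=\norm{x}^2+s^2\le13\Lambda^2$ and $2t\le\Lambda$, so $\norm{p-x^*}\le6\Lambda$. Lemma~\ref{lem_scale} gives $\dist(p,V)\le\max\{2t,6R\}\le3t$. Consequently,
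\[
\dist(\hat x,V)\le5t=s/2,\qquad \dist(\hat x,W)=s,\qquad \norm{\hat x}\le s\Lambda/R .
\]

Suppose that $j$ directions have been returned. Let $B$ be the matrix whose columns are the corresponding vectors $\hat x/s$, and let $\sigma_1\ge\dots\ge\sigma_j$ be its singular values. Each column is at distance one from the span of the preceding ones, so $\prod_i\sigma_i^2=\det(B^TB)=1$. We have $\sum_i\sigma_i^2\le j\Lambda^2/R^2$. Since each column is within $1/2$ of $V$, the Eckart--Young theorem gives $\sum_{i>k}\sigma_i^2\le j/4$. If $\vartheta=j/k\ge4$, the arithmetic-geometric mean inequality yields
\[
1\le\Big(\frac{j\Lambda^2}{kR^2}\Big)^k\Big(\frac{j}{4(j-k)}\Big)^{j-k}
\le\Big(\frac{\vartheta\Lambda^2}{R^2}\,2^{1-\vartheta}\Big)^k .
\]
As $\vartheta\le2^{\vartheta/2}$, we obtain $\vartheta\le2+4\log_2(\Lambda/R)$. Whether or not $\vartheta\ge4$, it follows that $j\le J$.
\end{proof}

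We now show that a run which does not abort is correct for any choice of parameters. We use Gr\"unbaum's inequality for log-concave densities: every closed halfspace containing the centroid has probability at least $1/e$ \cite[Lemma 5.12]{LovVem:07}. The conversion of a margin into Gaussian mass follows the PAC-Bayesian analysis of linear classifiers \cite{LanSha:02}.

\begin{theorem}\label{th_level}
If $\ell\ge f^*$ and Level$(\ell)$ does not abort, then its output $u$ satisfies $\Phi(u)\le\ell+\epsilon/4$.
\end{theorem}

\begin{proof}
By convexity of $f$ and the minimax theorem,
\[
\Phi(u)\le\min_\lambda\max_{\norm{y}\le2\Lambda}\sum_{v\in S}\lambda_v\Lag(v,y)=\max_{\norm{y}\le2\Lambda}\min_{v\in S}\Lag(v,y).
\]
Suppose that some $y$ with $\norm{y}\le2\Lambda$ has $\Lag(v,y)>\ell+\epsilon/4$ for all $v\in S$. By \eqref{cut}, the loop was not left in step 4. Hence $T$ cuts were made, and each satisfies
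\begin{equation}\label{margin}
\ip{q}{u^*-z}+\ip{b}{y-x}\ge r\norm{q}+R\norm{b}>0 .
\end{equation}
For cuts coming from step 4 this follows from \eqref{cut}. For those from step 2 it follows from $\ip{-x}{y-x}\ge\norm{x}(\norm{x}-2\Lambda)\ge R\norm{x}$.

Let $W$ and $K$ have their final values. Every cut passes through the centroid of a log-concave density, so $\pi(K)\le(1-1/e)^T<e^{-2T/5}$. All cuts have $b\in W$. We may therefore regard $K$ as a subset of $\rset^n\times W$, replace $\pi$ by its marginal on this space, and replace $y$ by $Py$ in \eqref{margin}. On the same space consider
\[
\pi'=\mathcal{N}(u^*,\sigma^2r^2I_n)\otimes\mathcal{N}(Py,\sigma^2R^2I_W).
\]
Under $\pi'$, the affine function defining a cut is Gaussian. Its mean is at least $r\norm{q}+R\norm{b}$ and its standard deviation is at most $\sigma(r\norm{q}+R\norm{b})$. So it is negative with probability at most $e^{-1/(2\sigma^2)}=1/(2T)$, and $\pi'(K)\ge1/2$.

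Since $R\le\Lambda$ and $\dim W\le J$, the relative entropy of the two Gaussians satisfies
\[
\mathrm{KL}(\pi'\|\pi)\le\frac{\norm{u^*-u^0}^2}{2\sigma^2r^2}+\frac{\norm{Py}^2}{2\sigma^2\Lambda^2}+J\ln\frac\Lambda R
\le(k+4)\ln(2T)+J\ln\frac\Lambda R .
\]
On the other hand, the data processing inequality for the event $K$ gives
\[
\mathrm{KL}(\pi'\|\pi)\ge\pi'(K)\ln\frac1{\pi(K)}-\ln2>\frac T5-\ln2 .
\]
These two estimates contradict \eqref{T}.
\end{proof}

The Inexact Subspace Augmented Lagrangian (ISAL) method finds the right level by bisection.

\algbox{
\textbf{ISAL$(k,R,\Lambda,\epsilon)$ Algorithm}

\textbf{Initialization:} Let $\bar u$ be the first output of $\mathrm{FGM}(0,0,u^0,1/(4L_f))$. Set $\underline\ell=f(\bar u)-2L_fD_U^2$ and mark $\underline\ell$ as certified.

\textbf{Iterations:} While $\Phi(\bar u)-\underline\ell>\epsilon$:
\begin{enumerate}
\item Call Level$(\ell)$ with $\ell=(\underline\ell+\Phi(\bar u))/2$.
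\item If it returns $u$ with $\Phi(u)\le\ell+\epsilon/4$, set $\bar u\leftarrow u$.
\item Otherwise set $\underline\ell\leftarrow\ell$, and mark this value as certified if and only if the call did not abort.
\end{enumerate}
\textbf{Accept} $\bar u$ if $\underline\ell$ is certified and $\norm{\res(\bar u)}\le\epsilon/\Lambda$.
}

\begin{theorem}\label{th_total}
Let $k\ge1$, $0<R\le\Lambda$ and $\epsilon>0$, and put
$\chi=\log\big(2+k\Lambda/R+(L_fD_U^2+\Lambda\norm{G}D_U)/\epsilon\big)$.
\begin{enumerate}
\item[$(i)$] The number of projections onto $U$ performed by the ISAL Algorithm is
\[
\bigO\big(k\,\cost(\sqrt k\epsilon,R)\,\chi^4\big)
=\bigO\left(\Big(k+k^{3/4}D_U\sqrt{\frac{L_f}{\epsilon}}+\frac{\sqrt k\,\norm{G}D_UR}{\epsilon}\Big)\chi^4\right).
\]
\item[$(ii)$] Every accepted point is $(\epsilon,\Lambda)$-optimal.
\item[$(iii)$] If $\norm{x^*}\le\Lambda$ and $\omega_k(\sqrt k\epsilon,\Lambda)\le R$, then the algorithm accepts.
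\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Since $\norm{\res(u)}=\norm{G(u-u^*)}\le\norm{G}D_U$ on $U$, the initial gap $\Phi(\bar u)-\underline\ell$ is at most $2L_fD_U^2+2\Lambda\norm{G}D_U$. Each iteration reduces the gap to at most $3/4$ of its value, so Level is called $\bigO(\chi)$ times. Each of these calls invokes Cut at most $T+J+1=\bigO(k\chi^2)$ times. Lemma~\ref{lem_cut} completes the count.

$(ii)$ A certified value satisfies $\underline\ell\le f^*$. For the initial value this follows from Lemma~\ref{lem_fgm} and $d(0)\le f^*$, and for later values from Theorem~\ref{th_level}. Hence an accepted point has $f(\bar u)\le\Phi(\bar u)\le f^*+\epsilon$, and its infeasibility is tested directly.

$(iii)$ At termination, \eqref{exact} gives $\underline\ell\ge\Phi(\bar u)-\epsilon\ge f^*-\delta$. If a call of Level produced this value, it did not abort, by Lemma~\ref{lem_abort}. So $\underline\ell$ is certified and $\Phi(\bar u)\le f^*+\epsilon$. Using \eqref{exact} again, we get $\Lambda\norm{\res(\bar u)}\le\epsilon$.
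\end{proof}

\begin{remark}
The same estimate bounds the evaluations of $f$ and $\nabla f$ and the products with $G$ and $G^T$. The centroids and the final weights require none of these operations. Each centroid is a Gaussian integral in dimension at most $T$, since $K$ is an intersection of at most $T$ halfspaces. Centroids can be approximated by sampling \cite{BerVem:04,LovVem:07}, but we do not analyze this arithmetic cost.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adaptive inexact subspace augmented Lagrangian method}
Suitable values of $k$, $R$ and $\Lambda$ are rarely known. By Theorem~\ref{th_total}$(ii)$, however, wrong values never lead to a wrong answer, so we can search for them.

\algbox{
\textbf{A-ISAL$(\epsilon)$ Algorithm}

\textbf{Iterations:} For $B=1,2,4,\dots$ and all integers $i,j,l\ge0$ with $B_{ijl}:=\big\lfloor B/((i+1)(j+1)(l+1))^2\big\rfloor\ge1$:
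\begin{enumerate}
\item Run ISAL$(2^i,2^{j-l},2^j,\epsilon)$, interrupting it if it needs more than $B_{ijl}$ projections.
\item If it accepts a point, stop and \textbf{return} that point.
\end{enumerate}
}

\begin{theorem}\label{th_adaptive}
Let $\Lambda=\max\{1,\norm{x^*}\}$. Under Assumption~\ref{ass} alone, the A-ISAL Algorithm returns an $\epsilon$-optimal point. For every $k\ge1$, its total number of projections is
\[
\bigO\left(\Big(k+k^{3/4}D_U\sqrt{\frac{L_f}{\epsilon}}+\frac{\sqrt k\,\norm{G}D_U\,\omega_k(\sqrt k\epsilon,\Lambda)}{\epsilon}\Big)\bar\chi^{10}\right),
\]
where $\bar\chi=\log\big(2+k+\Lambda+(L_fD_U^2+\Lambda\norm{G}D_U)/\epsilon\big)$.
\end{theorem}

\begin{proof}
A returned point is $(\epsilon,2^j)$-optimal for some $j\ge0$, hence $\epsilon$-optimal. Fix $k$ and let $R=\max\{\omega_k(\sqrt k\epsilon,\Lambda),\ \epsilon/(\norm{G}D_U)\}$. Choose $k'=2^i\in[k,2k)$ and $\Lambda'=2^j\in[\Lambda,2\Lambda)$. Let $l\ge0$ be the largest integer with $R':=2^{j-l}\ge\min\{\Lambda',2R\}$. Then $R'\le4R$, and $i$, $j$, $l$ are $\bigO(\bar\chi)$. Lemma~\ref{lem_scale} gives
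\[
\omega_{k'}(\sqrt{k'}\epsilon,\Lambda')\le\min\{\Lambda',2R\}\le R'.
\]
By Theorem~\ref{th_total}, the run with these indices accepts within $\bigO(k\,\cost(\sqrt k\epsilon,R)\bar\chi^4)$ projections. It receives that budget once $B$ is larger by a factor $\bigO(\bar\chi^6)$. The round with budget $B$ uses at most $(\sum_{i\ge1}i^{-2})^3B\le5B$ projections, and the budgets grow geometrically. Finally, replacing $R$ by $\omega_k(\sqrt k\epsilon,\Lambda)$ lowers $\cost(\sqrt k\epsilon,R)$ by at most one.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bound}
A \emph{projection method} knows $f$, $G$, $g$, a point of $U$ and all numerical parameters. It may use randomness and unlimited computation, but it learns about $U$ only by asking for projections of points of its choice.

The dual function is $\norm{G}D_U$-Lipschitz, so $\omega_k(\delta,\Lambda)\ge\min\{\Lambda,\delta/(\norm{G}D_U)\}$ whenever $m>k$. The restriction on $R$ below is therefore natural, up to its constant.

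\begin{theorem}\label{th_lower}
Let $\Gamma,D,\Lambda,\epsilon>0$, $k\ge1$, $\delta=\sqrt k\epsilon$ and $R\ge100\delta/(\Gamma D)$. Assume that
\[
N:=\left\lfloor\frac{\Gamma D\min\{\sqrt kR,\ \Lambda\}}{200\,\epsilon}\right\rfloor\ge1,
\]
and let $m\ge1000N^5$ and $n=2m+1$. There is a family of problems \eqref{problem}, differing only in $U$, with a linear objective, $\norm{G}\le\Gamma$ and $\operatorname{diam}U\le D$, such that:
\begin{enumerate}
\item[$(i)$] In each problem, $X^*$ contains the origin, lies in the ball of radius $\Lambda$, and has dimension at most $k-1$. Moreover,
\begin{equation}\label{growth}
\dist(x,X^*)\le\min\Big\{\frac{R\,\psi(x)}{\delta},\ R+\frac{11\,\psi(x)}{\Gamma D}\Big\}\qquad\forall x\in\rset^m .
\end{equation}
In particular, $\omega_k(\delta,\Lambda)\le R$.
\item[$(ii)$] For every projection method that uses fewer than $N$ projections, there is a problem in the family on which its output is $(\epsilon,\Lambda)$-optimal with probability at most $1/4$.
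\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Put $\gamma=\Gamma D/11$, $M=8N\epsilon$ and $N_0=\lfloor\gamma R/(9\delta)\rfloor\ge1$. Since $kN_0\ge\sqrt k\,\Gamma DR/(198\epsilon)$, we have
\begin{equation}\label{params}
N\le kN_0,\qquad M\le\gamma\Lambda .
\end{equation}
Let $v_1,\dots,v_N\in\rset^m$ be orthonormal, and set $x_0=0$ and $x_j=(v_1+\dots+v_j)/\sqrt N$. Let $I$ be the set of multiples of $N_0$ in $\{0,\dots,N-1\}$, so that $|I|\le k$. For $u=(p,p',t)\in\rset^m\times\rset^m\times\rset$ define
\[
f(u)=Mt,\qquad \res(u)=\gamma(p'-p),\qquad h_j(u)=t+\ip{x_j}{p'}-\ip{x_{j-1}}{p}.
\]
Note that $h_j(u)=t+\ip{x_j}{p'-p}+\ip{v_j}{p}/\sqrt N$. With $c_j=(2N-j)/(2N^2)\in[\frac1{2N},\frac1N]$, let $U$ be defined by $\norm{p}\le2$, $\norm{p'}\le3$, $0\le t\le1$ and
\begin{equation}\label{hard}
h_j(u)\ge c_j\quad(1\le j\le N),\qquad t+\ip{x_i}{p'-p}\ge0\quad(i\in I).
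\end{equation}
The point $u^0=(0,0,1)$ belongs to $U$ for every choice of the $v_j$. Rescaling the variable $u$ by the factor $D/\sqrt{53}$ gives diameter at most $D$ and $\norm{G}=\sqrt{106}\,\gamma/D\le\Gamma$. This changes neither the dual function nor the information in a projection, so we keep the present coordinates.

\emph{Proof of $(i)$.} For $\norm{\xi}\le1$ define
\[
t_1(\xi)=\max_{i\in I}\ip{-x_i}{\xi},\qquad t_2(\xi)=\max_{0\le j\le N}\ip{-x_j}{\xi}.
\]
Then $0\le t_1\le t_2\le\min\{1,\ t_1+\sqrt{N_0/N}\}$. For $t\in\{t_1(\xi),t_2(\xi)\}$ set
\[
p=\sqrt N\sum_{j=1}^N\max\{0,\ c_j-t-\ip{x_j}{\xi}\}\,v_j,\qquad p'=p+\xi .
\]
This point satisfies \eqref{hard}, so it belongs to $U$ if $\norm{p}\le2$. For $t=t_2(\xi)$, each coefficient of $p$ is at most $1/\sqrt N$, and $\norm{p}\le1$. For $t=t_1(\xi)$ and $i\in I$, let $\xi^i$ be the projection of $\xi$ onto the span of the $v_j$ with $i<j\le\min\{i+N_0,N\}$. For such $j$,
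\[
-t-\ip{x_j}{\xi}\le\ip{x_i-x_j}{\xi}\le\sqrt{N_0/N}\,\norm{\xi^i}.
\]
Hence $\norm{p}\le1+(\sum_{i\in I}N_0^2\norm{\xi^i}^2)^{1/2}\le1+N_0\norm{\xi}$, which is at most $2$ if $\norm{\xi}\le1/N_0$.

Taking $\xi=0$ shows that $f^*=0$. Let $X=(M/\gamma)\operatorname{conv}\{x_i:i\in I\}$. The second group of constraints in \eqref{hard} gives $d\ge0$ on $X$, so $X\subseteq X^*$. Now let $x\notin X$, let $\bar x$ be its projection onto $X$, and put $\nu=(x-\bar x)/\norm{x-\bar x}$. For $\xi=-\lambda\nu$ with $0\le\lambda\le1$ we have $Mt_1(\xi)=\lambda\gamma\ip{\bar x}{\nu}$, and thus
\[
Mt_1(\xi)+\gamma\ip{x}{\xi}=-\lambda\gamma\dist(x,X).
\]
Evaluate $\Lag(\cdot,x)$ at the points constructed for $(\lambda,t)=(1/N_0,t_1)$ and $(\lambda,t)=(1,t_2)$. Since $M\sqrt{N_0/N}\le8N_0\delta$ by \eqref{params}, we obtain
\[
\psi(x)\ge\frac{\gamma}{N_0}\dist(x,X),\qquad \psi(x)\ge\gamma\dist(x,X)-8N_0\delta .
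\]
Therefore $X^*=X$, and \eqref{growth} follows from $N_0\le\gamma R/(9\delta)$. The radius of $X$ is at most $M/\gamma\le\Lambda$. The bound on the width is obtained with $V=\operatorname{span}X$.

\emph{Proof of $(ii)$.} We hide the constraints by a random rotation, as in \cite{WooSre:16}. Let $(v_j)$ be a uniformly random orthonormal system. By averaging, it suffices to treat a deterministic method with $N-1$ queries. Let $U_j\supseteq U$ be defined like $U$, but keeping in \eqref{hard} only $h_1,\dots,h_j$ and the indices $i\in I$ with $i<j$. Consider the simulated run in which the $j$th query is answered by its projection $u_j=(p_j,p_j',t^j)$ onto $U_j$. Denote its output by $u_N=(p_N,p'_N,t^N)$. We may assume $\norm{p_N}\le2$, since any other output lies outside $U$ and can be replaced by $u^0$. For $j<N$, the $j$th query depends only on $v_1,\dots,v_{j-1}$, and $u_j$ only on $v_1,\dots,v_j$. The output depends only on $v_1,\dots,v_{N-1}$.

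The set $U_j$ is invariant under all orthogonal maps of the block $p$ that fix $v_1,\dots,v_{j-1}$. By uniqueness of the projection, the component of $p_j$ orthogonal to these vectors is a multiple of the corresponding component of the query. Thus it has length at most $2$ and lies on a line determined by $v_1,\dots,v_{j-1}$. Conditionally on an initial segment of the $v_j$, any later $v_i$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. It follows that each of the $N^2$ numbers
\[
\ip{v_i}{p_j}\quad(1\le j\le i\le N),\qquad \ip{v_i}{p_j'}\quad(1\le j<i\le N)
\]
has second moment at most $9/(m-N)$. By Chebyshev's inequality, all of them are at most $\zeta=1/(5N^{3/2})$ in absolute value with probability at least $1-225N^5/(m-N)\ge3/4$.

Assume this event and let $j<N$. For $i\ge j$,
\[
h_i(u_j)\ge h_j(u_j)-\frac{2(i-j)\zeta}{\sqrt N}\ge c_j-\frac{i-j}{2N^2}=c_i,
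\qquad t^j+\ip{x_i}{p_j'-p_j}\ge c_i-\frac{\zeta}{\sqrt N}>0 .
\]
So $u_j\in U$, and $u_j$ is also the projection of the query onto $U$. By induction, the true run coincides with the simulated one. If the output belongs to $U$, then $h_N(u_N)\ge c_N$ gives
\[
t^N+\norm{p_N'-p_N}\ge\frac1{2N}-\frac{\zeta}{\sqrt N}>\frac1{4N}.
\]
But an $(\epsilon,\Lambda)$-optimal point has $t\le\epsilon/M=1/(8N)$ and, by \eqref{params}, $\norm{p'-p}\le\epsilon/(\gamma\Lambda)\le1/(8N)$.
\end{proof}

Let us combine this result with Theorem~\ref{th_total}, applied with the parameters $(k,R)$ or $(1,\Lambda)$. Consider the problems with $\norm{G}\le\Gamma$, $D_U\le D$, $\norm{x^*}\le\Lambda$ and $\omega_k(\delta,\Lambda)\le R$, in arbitrary dimension. Assume $100\delta/(\Gamma D)\le R\le\Lambda$ and $L_f\le\Gamma^2R^2/\delta$, which covers linear objectives. Then, up to a factor $\bigO(\chi^4)$, the optimal worst-case number of projections is
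\[
\frac{\Gamma D}{\epsilon}\min\{\sqrt kR,\ \Lambda\},
\]
whenever this quantity is at least $200$. We now specialize to the local dual error bound
\begin{equation}\label{eb}
\dist(x,X^*)\le\kappa\,\psi(x)^\beta\quad\text{whenever }\psi(x)\le\delta_0,
\end{equation}
where $\kappa,\delta_0>0$ and $\beta\in(0,1]$. Quadratic growth is the case $\beta=1/2$.

\begin{corollary}\label{cor_eb}
Let $\sqrt k\epsilon\le\delta_0$. Consider the problems that satisfy \eqref{eb} and have $\dim X^*\le k-1$, $\norm{x^*}\le\Lambda$, $\norm{G}\le\Gamma$ and $D_U\le D$.
\begin{enumerate}
\item[$(i)$] An $(\epsilon,\Lambda)$-optimal point can be found with a number of projections of order
\[
\tilde\bigO\Big(k+k^{3/4}D\sqrt{L_f/\epsilon}+k^{(1+\beta)/2}\,\kappa\Gamma D\,\epsilon^{\beta-1}\Big).
\]
\item[$(ii)$] Suppose that $\delta_0^{1-\beta}\le\kappa\Gamma D/200$. In sufficiently high dimension, every projection method that succeeds with probability greater than $1/4$ on all these problems needs at least
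\[
\Big\lfloor\tfrac1{400}\min\big\{k^{(1+\beta)/2}\,\kappa\Gamma D\,\epsilon^{\beta-1},\ \Gamma D\Lambda/\epsilon\big\}\Big\rfloor
\]
projections, even for linear objectives.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ The subspace $\operatorname{span}X^*$ has dimension at most $k$, so Theorem~\ref{th_total} applies with $R=\min\{\Lambda,\kappa\delta^\beta\}$.

$(ii)$ Apply Theorem~\ref{th_lower} with $R=\kappa\delta^\beta/2$, which is at least $100\delta/(\Gamma D)$ because $\delta\le\delta_0$. If $\psi(x)\le\delta$, the first bound in \eqref{growth} gives \eqref{eb}. If $\delta\le\psi(x)\le\delta_0$, the second gives $\dist(x,X^*)\le(\frac12+\frac{11}{200})\kappa\psi(x)^\beta$.
\end{proof}

Under the condition in $(ii)$, the two bounds agree up to logarithmic factors as soon as $k^{(1+\beta)/2}\kappa\epsilon^\beta\le\Lambda$ and $L_f\le\kappa^2\Gamma^2\delta^{2\beta-1}$. For $\beta=1/2$ their common order is $k^{3/4}\kappa\Gamma D/\sqrt\epsilon$. A larger $L_f$ then changes the upper bound only by the factor $1+\sqrt{L_f}/(\kappa\Gamma)$, so the exponents of $k$ and $\epsilon$ remain optimal.

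\begin{remark}
When $U$ is a polytope, \eqref{eb} always holds with $\beta=1/2$, by a standard argument. Let $\phi(x)$ be the distance from $-\nabla f(u^*)-G^Tx$ to the normal cone of $U$ at $u^*$, and let $U-u^*$ coincide with the tangent cone in a ball of radius $r_0$. A step along the projection of $-\nabla f(u^*)-G^Tx$ onto the tangent cone gives $\psi(x)\ge\lambda\phi(x)-L_f\lambda^2/2$ for $0\le\lambda\le r_0$. Hence $\phi(x)^2\le2L_f\psi(x)$ whenever $\psi(x)\le L_fr_0^2/2$. Since $X^*=\{\phi=0\}$, Hoffman's lemma \cite{Hof:52} bounds $\dist(x,X^*)$ by a multiple of $\phi(x)$. In this case $\dim X^*$ is at most the number of independent linear relations among the rows of $G$ and the normals of the constraints active at $u^*$. Thus $k$ measures the degeneracy of the constraints rather than their number.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with other complexity results}
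\textbf{General AL estimates.}
The order $1/\epsilon$ is obtained for primal accuracy in \cite{PatNec:17,Xu:21}. For approximate KKT points, a criterion that we do not treat, it is obtained up to a logarithm in \cite{BurLia:26} and without one, by parameter-free methods, in \cite{SujGha:26}. Taking $k=1$ in Theorem~\ref{th_adaptive} recovers the order $1/\epsilon$ up to logarithmic factors, since $\omega_1\le\Lambda$. The lower bound in \cite{OuyXu:21} hides the matrix $G$ from a deterministic method. Ours hides the set $U$, and so it applies to the projection count of \cite{PatNec:17} even when $G$ may be factorized.

\textbf{Dual error bounds.}
The closest earlier result known to us is that of Wei, Yu, Ling and Neely \cite{WeiYu:18}. They assume a local dual error bound and a multiplier that is unique modulo $\ker G^T$, and they obtain a primal solution in $\epsilon^{-2/(2+\beta)}\log(1/\epsilon)$ iterations, up to problem constants. Their iterations are proximal steps on the objective, which may be nonsmooth. For linear objectives these steps are projections, and Corollary~\ref{cor_eb} lowers the exponent from $2/(2+\beta)$ to the optimal value $1-\beta$. It also removes the uniqueness assumption and determines the cost of doing so.

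The exponent $1-\beta$ is familiar from restarted smoothing \cite{XuYan:16}, where it bounds the work needed to optimize the function that has the error bound. Here that function is the dual one, and the factor $k^{(1+\beta)/2}$ is a cost of primal recovery alone. Indeed, in the problems of Theorem~\ref{th_lower} the optimal value and the optimal multiplier $x^*=0$ are known in advance, and one exact AL step solves the problem for any $\rho>0$. Yet for $\beta=1$ and $k\ge2\Lambda/(\kappa\epsilon)$ these problems require order $\Gamma D\Lambda/\epsilon$ projections. Hence error bounds of the kind used in \cite{Luq:84,CuiSun:19} for the outer iterations cannot, by themselves, improve the dimension-free total complexity.

\textbf{Cutting planes on the multipliers.}
Xu \cite{Xu:22} combines AL with cutting planes and obtains a complexity of order $m/\sqrt\epsilon$, up to logarithms, for $m$ possibly nonlinear constraints. Fomin and Gasnikov \cite{FomGas:26} study how to avoid accurate inner solves when the dual block has low dimension. These methods work in the whole multiplier space. Our estimates do not depend on $m$, because the cutting planes act on a learned subspace of dimension $\bigO(k\log(2\Lambda/R))$ and the remaining directions are handled by averaging. That averaging step is related to the linearly convergent form of von Neumann's algorithm \cite{EpeFre:00}, and the outer loop is a center of gravity method as in \cite{BerVem:04}.

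%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
We have shown that the multiplier bound in the total complexity of inexact AL methods can be replaced by $\sqrt k\,\omega_k(\sqrt k\epsilon,\Lambda)$, up to logarithmic factors and the additive term $k+k^{3/4}D_U\sqrt{L_f/\epsilon}$. The smaller of the two resulting estimates is optimal, up to logarithms, for linear objectives in the high-dimensional projection model. Under quadratic dual growth this gives the order $k^{3/4}\epsilon^{-1/2}$. We have not optimized the constants or the logarithms, and we do not know whether the factor $k^{3/4}$ in front of the term with $L_f$ is necessary. It also remains open whether the same estimate can be attained with an outer loop cheaper than centroid computation.

\begin{thebibliography}{99}
\bibitem{Xu:22} Yangyang Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, \emph{SIAM J. Optim.} 32, 2022.
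\end{thebibliography}

\end{document}
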